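# Conditionally Tight Running Times for Misinformation Mitigation under Slow Truth and Reaction Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to select seeds for a truth campaign in the TCIC model of Simpson, Hashemi and Lakshmanan, in which truth is slower than misinformation and users wait before reacting. The running time bound of their reverse sampling algorithm is cubic on sparse networks in the worst case, whereas influence maximization takes nearly linear time. We give evidence that this gap is inherent.

Fix a budget $k$, a uniform propagation probability and truth meeting probability in $(0,1)$, and a uniform activation window of positive length. Under the $(k+2)$-Orthogonal Vectors hypothesis, for every $0\le\gamma<1$, an $O(n^\gamma)$-approximation of the best mitigation requires time $n^{k+2-\gamma-o(1)}$ on sparse acyclic networks. Exhaustive search with Monte Carlo simulation attains this exponent. Under the 3-Orthogonal Vectors hypothesis, even the submodular lower bounding function used for sandwiching requires time $n^{3-o(1)}$ to maximize within a constant factor. Finally, a random reverse delayed reward set cannot be generated in time $O(n^{2-\epsilon})$ unless satisfiability of general Boolean circuits admits an exponential speedup. No result assumes ETH or SETH.

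## 1. Introduction

A platform that detects a false story can respond by recruiting a few users to spread a correction. The *misinformation mitigation* (MM) problem [2] asks which users to recruit. Simpson, Hashemi and Lakshmanan [1] added two temporal effects to it. In their Temporal Competitive Independent Cascade (TCIC) model, the correction crosses edges more slowly than the false story, and each user collects messages during an *activation window* before choosing a side.

Their objective $\mu$ is not submodular. Their algorithm NAMM therefore maximizes submodular bounds $\underline\mu$ and $\overline\mu$ by sampling *reverse delayed reward* (RDR) sets. For a fixed budget, their analysis gives $\tilde O(n/OPT)$ as a sufficient number of samples and

$$EPT=O\Big(INF_F+\frac mn\,INF_1^2\Big)$$

as the cost of one sample. Here $INF_F$ is the expected spread of the misinformation and $INF_1$ is the largest expected spread of a single node. The square arises because the competition is replayed for each candidate seed. On sparse networks the product can be as large as $n^3$, although reverse sampling solves influence maximization in nearly linear time [4]. This raises a natural question: *must an algorithm pay for the candidates, the samples and the replays all at once?*

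**Novelty.** We show that, under fine-grained hypotheses, it must. The reason is an interaction between the two temporal effects.

Suppose that windows have length 1. A user gets ten messages from a group $A$ at time 1 and a hundred from a group $B$ at time 2. A further message, from $u$, arrives at time 0 if $u$ holds the false story and much later if $u$ holds the slow truth. In the first case the window is $[0,1]$ and the user probably copies $A$. In the second it is $[1,2]$ and the user probably copies $B$. The user thus acts as a multiplexer controlled by $u$, and a network of such users can evaluate a circuit.

Two obstacles remain. Seeds may be placed anywhere, including inside the circuit. Also, a node earns reward whenever the truth contests it, so a large circuit would normally earn more than the rare event that it is meant to detect. We build a network that performs about $n$ tests per cascade while earning almost no reward unless a test succeeds, wherever the seeds are placed.

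Our results concern a fixed budget $k$, uniform propagation and meeting probabilities in $(0,1)$, and a uniform window length $\tau\ge1$. The lower bounds hold on acyclic networks with $m\le n$ edges. Our contributions are as follows.

1. Under the $(k+2)$-Orthogonal Vectors (OV) hypothesis, an $O(n^\gamma)$-approximation for $\mu$ needs time $n^{k+2-\gamma-o(1)}$ for every $0\le\gamma<1$ (§5).
2. Under 3-OV, a constant approximation for $\underline\mu$ needs time $n^{3-o(1)}$. If $INF_1\le n^\alpha$ and $OPT\ge n^\gamma$ with $\gamma<\alpha$, it needs time $n^{1+2\alpha-\gamma-o(1)}$. This matches the term $n\cdot INF_1^2/OPT$ in the analysis of NAMM (§5).
3. Assuming only that general Circuit-SAT has no exponential speedup, a constant approximation for $\mu$ needs time $n^{k+1-o(1)}$, and the exponent 2 in $EPT$ cannot be lowered (§5).
4. Standard simulation algorithms attain the exponents $k+2-\gamma$ and $3$ (§6).

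To our knowledge, the best previous lower bound on approximating MM with a fixed budget is the unconditional $\Omega(m+n)$ bound of [7], proved for a related model.

## 2. Preliminaries

**TCIC Model.** We use the possible world description of [1] with uniform parameters. Fix rationals $p,q\in(0,1)$ and an integer $\tau\ge1$. An instance is a directed graph with $n$ nodes and $m$ edges, together with a seed set $S_F$ for the fake campaign $F$. We choose a seed set $S$, disjoint from $S_F$, for the mitigating campaign $M$.

A possible world $X$ consists of the following independent choices. Each edge $e$ is *live* with probability $p$ and has a meeting length $h_e\in\{1,2,\dots\}$, geometric with success probability $q$. Each node $v$ has a uniformly random order $\pi_v$ of its in-neighbours.

Seeds adopt their campaigns at time 0. A node that adopts at time $t$ *delivers* its campaign over each live out-edge $e$, at time $t+1$ for $F$ and at time $t+h_e$ for $M$. A non-seed $v$ whose first delivery arrives at time $t$ *hears* the deliveries in $[t,t+\tau]$. At time $t+\tau$ it adopts the campaign of the first sender in $\pi_v$ that it heard.

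**Mitigation Reward.** Let $R_F^X$ be the set of nodes outside $S_F$ that are reachable from $S_F$ by live edges. Let $t_v^F$ and $t_v^M$ be the first delivery times of the two campaigns at $v$. The reward $\rho_X(v,S)$ is 0 outside $R_F^X$. Inside $R_F^X$, it is 2 if $v\in S$ or $t_v^M<t_v^F-\tau$. Otherwise it is 1 if $|t_v^M-t_v^F|\le\tau$, and 0 if not.

Call $v$ *touched* if it lies in $S$ or hears $M$. We only use that rewards lie in $\{0,1,2\}$ and are positive exactly at the touched nodes of $R_F^X$.

**Problem Statement.** The objective of [1] and its monotone submodular lower bound are

$$\mu(S)=\mathbb E\sum_v\rho_X(v,S),\qquad \underline\mu(S)=\mathbb E\sum_v\max_{u\in S}\rho_X(v,\{u\}).$$

They satisfy

$$\max_{u\in S}\mu(\{u\})\le\underline\mu(S)\le\sum_{u\in S}\mu(\{u\}).\tag{1}$$

We write $OPT$ for the maximum of the objective under discussion over $|S|\le k$. An *$O(n^\gamma)$-approximation* is a feasible set of value $\Omega(OPT/n^\gamma)$. Algorithms may be randomized and must succeed with probability $2/3$. A *random RDR set* lists the pairs $(u,\rho_X(v,\{u\}))$ of positive weight, for a random world $X$ and a uniform root $v$. Hidden constants may depend on all fixed parameters.

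**Hypotheses.** We use two hypotheses, both about randomized algorithms.

*Hypothesis 1 ($r$-OV; see [12, 13, 22]).* Given $r$ lists of $Z$ vectors in $\{0,1\}^D$, we ask whether one can choose a vector from each list so that their coordinatewise product is zero. For no $\epsilon>0$ can this be decided in time $Z^{r-\epsilon}D^{O(1)}$.

*Hypothesis 2 (Circuit-SAT).* For no $\epsilon>0$ can satisfiability of Boolean circuits with $\nu$ inputs and size $s$ be decided in time $2^{(1-\epsilon)\nu}s^{O(1)}$.

Recent preprints report that ETH, and hence SETH, is false [19, 20, 21]. The time reported in [21] for bounded-width formulas with $s$ clauses is $2^{O(s/\sqrt{\log s})}$, which gives no gain over $2^\nu$ once $s\ge\nu^2$. To our knowledge both hypotheses above remain open. Hypothesis 1 can no longer be justified by SETH, which is one reason we also reduce from general circuits. We state our lower bounds as reductions.

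## 3. Wires and Gates

Our networks consist mainly of special nodes, called *junctions*, joined by subgraphs called *wires*. Let $L$ be a sufficiently large integer. Table 1 defines the derived parameters.

| Notation | Value | Role |
|---|---|---|
| $P$ | $\tau+1$ | time that $F$ spends on one hop |
| $c$ | $(pq)^2/2$ | fraction of deliveries that are punctual |
| $\lambda$ | $\lceil\log_{1/q}(4L)\rceil$ | length of a segment |
| $K$ | $32\lambda P$ | depth ratio across a barrier |

*Table 1: Parameters of the gadgets.*

**Lags.** Each junction $v$ is assigned an integer depth $\mathrm{dep}(v)$. An adoption by $v$ at time $t$ has *lag* $t-P\,\mathrm{dep}(v)$. A delivery to $v$ at time $t$ has lag $t+\tau-P\,\mathrm{dep}(v)$. So if the first delivery to a non-seed has lag $\delta$, that node adopts with lag $\delta$ and hears exactly the deliveries of lag less than $\delta+P$.

**Wires.** A wire has a tail junction $u$, a head junction $v$, and private interior nodes with no other edges. All its paths from $u$ to $v$ have the same length $\ell$. Its *slack* is $\sigma=\ell-\mathrm{dep}(v)+\mathrm{dep}(u)$, which is 0 unless stated otherwise.

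Suppose that the interior contains no seed. Then the wire delivers nothing unless $u$ adopts. If $u$ adopts with lag $\delta$, the wire delivers only the campaign of $u$, with lag at least $\delta+\sigma P$. A delivery with exactly this lag is *punctual*. We use two kinds of wire.

- A *fast wire* of width $w\ge L$ and length $\ell\ge2$ has $\ell-1$ interior layers of $w$ nodes. Each layer has all edges to the next, with $u$ and $v$ as the outer layers.
- A *segment* consists of $\lceil Lp^{-\lambda}\rceil$ internally disjoint paths of length $\lambda$ between two nodes. A *slow wire* of length $\ell\ge2\lambda L$ consists of $\lfloor(\ell-2)/\lambda\rfloor$ segments in series, followed by a fast wire of width $L$ that makes up the remaining length.

All widths will be at most $L^3$, so a wire has $\ell L^{O(1)}$ nodes and edges.

**Lemma 1.** *With probability $1-\ell e^{-\Omega(L)}$ over its own edges, a wire contains a live path from tail to head and has the following properties whenever its tail adopts and its interior contains no seed.*

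*(a) A fast wire of width $w$ makes at most $w$ deliveries, and at least $cw$ are punctual, for either campaign.*

*(b) A slow wire makes at most $L$ deliveries. For $F$, at least one is punctual. For $M$, all are at least $\ell/(8\lambda)\ge L/4$ steps later than punctual.*

*Proof.* Call an edge *quick* if it is live and $h_e=1$, which has probability $pq$.

In a fast wire, extend a quick path from the tail one layer at a time until it has $\ell-2$ edges. Each step fails with probability $(1-pq)^w$. Each node of the last interior layer then completes this path by two quick edges, independently with probability $(pq)^2$. A Chernoff bound gives (a).

A segment has no live path with probability at most $e^{-L}$. Together with (a), this gives the live path and the claim for $F$ in a slow wire.

A segment has a quick path with probability at most $2Lq^\lambda\le1/2$. There are at least $\ell/(2\lambda)\ge L$ independent segments. Except with probability $e^{-\Omega(L)}$, at least a quarter of them have no quick path, and each such segment costs $M$ an extra step. ∎

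A world is *regular* if every wire has these properties. The rest of this section assumes a regular world and $|S|\le k$.

**Barriers.** A seed deep in the network has a head start, which we must cancel. A *barrier* is a slow wire of nonnegative slack with $\mathrm{dep}(v)\ge K\max\{\mathrm{dep}(u),L\}$. Its length is at least half this bound, so Lemma 1 delays $M$ by at least $2P\max\{\mathrm{dep}(u),L\}$. The lag of $u$ is always at least $-P\,\mathrm{dep}(u)$. Hence

$$\text{a barrier with no interior seed delivers }M\text{ only with lag at least }4P.\tag{2}$$

**Broadcast Trees.** Let $N=d^\kappa$, where $\kappa$ is a constant. Take the complete $d$-ary tree with $N$ leaves, and replace each position by $k+1$ junctions, its *copies*. Depth is multiplied by $K$ at each level. Join each copy of a position to each copy of each child by a barrier. All copies of the root receive identical wires from outside, and these are barriers too. *Leaf $t$* means the first copy of the $t$-th leaf.

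A junction is *damaged* if it is a seed or if a seed lies in the interior of one of its incoming wires. Each seed damages at most one junction, so every position has an undamaged copy.

**Lemma 2.** *If every undamaged copy of the root receives $F$ with lag at most $\delta\le3P$, then every undamaged junction of the tree is untouched and adopts $F$ with lag at most $\delta$. If moreover no junction of the tree is damaged and the root copies have lag exactly $\delta$, then all its junctions have lag $\delta$.*

*Proof.* An undamaged junction that receives $F$ with lag at most $3P$ does not hear $M$, by (2). It therefore adopts $F$ and delivers it punctually to the undamaged copies of its children. Induct on the level. Without damage, no delivery is earlier than punctual. ∎

**Pacers.** For the remaining gadgets, assume that they contain no seed and that two *clock* junctions adopt $F$. Clock 0 has lag 0, and clock 1 has nonnegative lag. The clocks are *tuned* if clock 1 has lag exactly 1.

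For $\sigma,i\in\{0,1\}$, a *$(\sigma P+i)$-pacer* is a junction with two incoming fast wires. One has width $L$ and slack $\sigma$ and comes from clock $i$. The other, the *data wire*, has width $L^2$.

The probabilities below are over the orders $\pi_v$. In an acyclic network, $\pi_v$ is independent of the deliveries to $v$.

**Lemma 3.** *Suppose that the clocks are tuned and that the punctual deliveries of the data wire of a $\delta$-pacer have lag in $[\delta,\delta+\tau]$. Then the pacer adopts with lag $\delta$. If the data wire carries $M$, the pacer adopts $M$ except with probability $1/(cL)$.*

*Proof.* The window opens at lag $\delta$. It contains at most $L$ clock deliveries and at least $cL^2$ data deliveries. ∎

**Multiplexers.** The gadget $\mathrm{MUX}(u;u_F,u_M)$ has three input junctions and three new junctions $y_1,y_2,y_3$.

- Junction $y_1$ is a 1-pacer whose data wire comes from $u_F$ and has slack 1.
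- Junction $y_2$ receives a slow wire from $u$, a fast wire of width $L^2$ from $y_1$, and a fast wire of width $L^3$ and slack 1 from $u_M$.
- The output $y_3$ is a 0-pacer whose data wire comes from $y_2$.

**Lemma 4.** *If all three inputs adopt with lag 0, then so does $y_3$, and the following hold.*

*(a) If $u_F$ adopts $F$ and at least one of $u,u_M$ adopts $F$, then $y_3$ adopts $F$.*

*(b) Suppose that the clocks are tuned and $u$ adopts the campaign $A$. If $u_A$ adopts $M$, then $y_3$ adopts $M$ except with probability $3/(cL)$.*

*Proof.* No lag in the gadget is negative, and clock 0 reaches $y_3$ with lag 0. So $y_3$ has lag 0.

(a) Junction $y_1$ receives only $F$. If $u$ adopts $F$, then $y_2$ opens its window at lag 0 and does not hear $u_M$, whose deliveries have lag at least $P$. Otherwise $u_M$ adopts $F$, so the window opens by lag $P$. The deliveries from $u$ then have lag at least $L/4\ge2P$ and are not heard. In both cases $y_2$ adopts $F$, and $y_3$ receives only $F$.

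(b) By Lemma 3, $y_1$ has lag 1.

If $A=F$, then $y_1$ adopts $M$ except with probability $1/(cL)$. Junction $y_2$ opens at lag 0. It hears at most $L$ deliveries from $u$, at least $cL^2$ from $y_1$, and none from $u_M$.

If $A=M$, then $y_2$ opens at lag 1. It hears at most $L^2$ deliveries from $y_1$ and at least $cL^3$ from $u_M$.

In both cases $y_2$ has lag 0 or 1 and adopts $M$ except with further probability $1/(cL)$. Apply Lemma 3 to $y_3$. ∎

We implement $u\vee u'$ by $\mathrm{MUX}(u;u',u)$, and $u\wedge u'$ by $\mathrm{MUX}(u;\text{clock }0,u')$. Read $M$ as true. By Lemma 4, these gates never turn a false value into a true one. With tuned clocks, each loses a true value with probability at most $3/(cL)$.

## 4. Encoding a Search Problem

**Definition 1.** A *list instance* consists of

- a set $[D]$ of *signals*;
- lists $A_1,\dots,A_k$ of at most $N$ subsets of $[D]$, called *items*;
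- a list $B$ of $J\le N$ subsets of $[D]$, called *labels*;
- circuits $C_1,\dots,C_{N'}$, where $N'\le N$, each with at most $D$ vertices. The gates are AND and OR of fan-in two, and each input vertex is a *test* $I\subseteq[D]$.

A tuple $(a_1,\dots,a_k,b)\in A_1\times\dots\times A_k\times B$ makes a test $I$ true if $I\subseteq a_1\cup\dots\cup a_k\cup b$. The tuple is *accepted* if some circuit outputs true. Let $Q$ be the largest number of tests made true by a rejected tuple, or 0 if there is no such tuple.

The seeds will choose $a_1,\dots,a_k$, the possible world will choose $b$, and the cascade will evaluate the circuits.

### 4.1 Construction

Let $N=d^\kappa$ with $\kappa$ fixed and $d$ large. Set $L=(D+\lceil\log_2N\rceil)^2$ and $\ell_0=\lceil\log_{1/p}N\rceil\le L$.

Introduce *guard* signals $\#_1,\dots,\#_k$. Add $\#_i$ to every item of $A_i$, and add all guards to every test. This changes no truth value. Introduce one more signal, *clock 0*, which belongs to no item or label.

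**Selectors.** There is one fake seed $f$. From it run $N$ otherwise disjoint *access paths* of length $\ell_0$. Each ends in a junction of depth $\ell_0$, called a *selector*. Give each selector a label, using every label at least $\lfloor N/J\rfloor$ times. A selector is *open* if its whole path is live, which has probability $p^{\ell_0}\in(p/N,1/N]$.

**Choice Nodes.** For each item, create a *choice node* of depth 0 with no in-edges. Each choice node of $A_1$ has a single edge to a *relay* $g$ of depth 1. A fast wire runs from $g$ to a junction $z'$ of depth $\ell_0-1$. A junction $z$ of depth $\ell_0$ receives single edges from $z'$ and from every selector. Fast wires have width $L$ unless stated otherwise.

**Signals.** For each signal $x$, create $k+1$ *switches* of depth $KL$. Each receives a barrier from every selector whose label omits $x$, and a fast wire of slack $-1$ from every choice node whose item contains $x$. Create a broadcast tree for $x$ with root depth $K^2L$, and join each switch of $x$ to each root copy by a barrier.

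Create another such tree, for *clock 1*, whose root copies receive barriers from $z$. Finally, join each switch of clock 0 to each root copy of every other tree built so far by a *backup* barrier of slack 3.

**Logic.** Combine $C_1,\dots,C_{N'}$ into one circuit by a balanced binary tree of OR gates. Give the vertices of $C_t$ the index $t$, and give the new gates distinct indices in $[N]$. A vertex of index $t$ takes its signals and clocks from leaf $t$ of the corresponding trees.

For a test $I$, create a junction called a *tester*. It receives a fast wire from the leaf of each signal in $I$, and a fast wire of slack 2 from $g$. Follow it by a chain of four pacers with parameters $P+1,P,1,0$. The last pacer represents the test. Gates are represented by multiplexers as in §3. Each new junction has depth $2\lambda L$ more than the deepest tail of its incoming wires.

The *logic nodes* are these junctions and the interiors of their incoming wires, excluding the wires from $g$.

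**Payoff.** Create a last broadcast tree, whose root depth is $K$ times the depth of the circuit's output. Its root copies receive barriers from that output and from every guard switch. It has no backup.

**Size.** The network is acyclic. All depths are $L^{O(1)}$ because $\kappa$ is constant, and there are $NL^{O(1)}$ wires. So the size and the construction time are $NL^{O(1)}$. Since $L\ge\log_2^2N$, a world is regular with probability at least $1-N^{-2}$.

The logic descendants of any leaf or logic node lie in the gadgets of at most one circuit $C_t$ and of $O(\log N)$ further gates. There are thus only $L^{O(1)}$ of them.

### 4.2 Mitigation Gap

Call $S$ *honest* if it consists of one choice node from each list $A_i$. Call it *extendable* if, in addition, its items form an accepted tuple with some label.

**Lemma 5.** *Let $S$ be honest, let the world be regular, and let some selector be open.*

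*(a) All junctions in the tree of a signal $x$ adopt $F$. Their lag is 0 if $x$ is missing from all seeded items and from the label of some open selector. Otherwise it is $3P$.*

*(b) The tree of clock 1 adopts $F$ with nonnegative lag. This lag is 1 if $z$ adopts $F$ with lag 1.*

*(c) Every 0-pacer adopts with lag 0.*

*Proof.* Open selectors adopt $F$ with lag 0, and the others remain inactive. If a seeded item contains $x$, the switches of $x$ receive $M$ with lag $-P$ and do not hear $F$. Otherwise they adopt $F$ with lag 0 if the label of some open selector omits $x$, and remain inactive if not.

In particular, the switches of clock 0 adopt $F$ with lag 0, so each backup delivers $F$ with lag $3P$. Lemma 2 and (2) give (a). They also give (b), because no delivery to $z$ has negative lag.

Finally, no leaf or relay lag is negative, and no wire into a logic junction has negative slack. So no logic junction has negative lag. Every 0-pacer receives clock 0 with lag 0, which gives (c). ∎

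**Lemma 6.** *If $S$ is extendable, then $\mu(S)=\Omega(N/J)$.*

*Proof.* Let $b$ complete the seeded items to a tuple accepted by $C_t$. The probability that exactly one selector $s$ is open, and that it has label $b$, is at least

$$\frac N{2J}\cdot\frac pN\cdot\Big(1-\frac1N\Big)^{N-1}\ge\frac p{2eJ}.$$

Given this, the following independent events each have constant probability:

- the edge from the seed in $A_1$ to $g$ is quick;
- the edge $(z',z)$ is live with meeting length 2;
- the edge $(s,z)$ is live;
- $s$ precedes $z'$ in $\pi_z$.

Since $J\le N$, all of this holds in a regular world with probability $\Omega(1/J)$. Condition on such edge outcomes and on $\pi_z$.

The junctions $g$ and $z'$ adopt $M$ with lag 0. Junction $z$ receives $M$ with lag 1 and $F$ with lag $P$. It hears both and adopts $F$ with lag 1. By Lemma 5 the clocks are tuned.

The tester of a true test receives $M$ with lag $2P$ and receives $F$ only with lag at least $3P$. It therefore adopts $M$ with lag $2P$. Consecutive terms of $2P,\,P+1,\,P,\,1,\,0$ differ by at most $\tau$. By Lemma 3, its last pacer adopts $M$ except with probability $4/(cL)$.

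Apply this to the true tests of $C_t$. Then apply Lemma 4(b) to the true gates of $C_t$ and to the OR gates above it. The output adopts $M$ except with probability

$$\frac{4(D+\lceil\log_2N\rceil)}{cL}\le\frac12.$$

All guard switches also adopt $M$. So only $M$ enters the payoff tree, and all its leaves adopt $M$. These leaves lie in $R_F^X$, by live paths through $s$ and a guard switch. They earn a total reward of at least $N$. ∎

**Lemma 7.** *If $|S|\le k$ and $S$ is not extendable, then $\mu(S)\le(d+Q)L^{O(1)}$.*

*Proof.* With probability at most $(k+1)/N$, the world is irregular or an access path containing a seed of $S$ is entirely live. These worlds contribute $L^{O(1)}$ to $\mu(S)$.

If no selector is open, $R_F^X$ lies within the access paths, where at most $k\ell_0$ nodes are touched. It remains to consider regular worlds in which some open selector $s$ adopts $F$ with lag 0.

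An undamaged switch of clock 0 adopts $F$ with lag 0, by (2). Through the backups and Lemma 2, all undamaged junctions of the signal and clock trees are untouched. We next treat the logic nodes and the payoff tree.

*Case (i): $S$ is not honest.* Since $|S|\le k$, some list $A_i$ has no seeded choice node. Its choice nodes remain inactive, so an undamaged switch of $\#_i$ adopts $F$ with lag 0. By Lemma 2, all undamaged junctions in the tree of $\#_i$ and in the payoff tree are untouched and have lag at most 0.

Call a logic node *exposed* if it is, or descends from, a seeded logic node, a damaged leaf or a damaged tester. There are $L^{O(1)}$ exposed nodes.

An unexposed tester receives only $F$ from its leaves, and receives it with lag at most 0 from the leaf of $\#_i$. The relay has depth 1, so its lag is at least $-P$ even if it is a seed. Its deliveries to this tester have lag at least $P$ and are not heard. So the tester is untouched. By induction in topological order, every other unexposed logic node receives only $F$.

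*Case (ii): $S$ is honest.* The seeded items and the label of $s$ form a rejected tuple. By Lemma 5, the tester of each test that is false for this tuple receives $F$ with lag 0. It does not hear the relay, and its pacers adopt $F$.

By Lemmas 4(a) and 5(c), every false vertex of the circuit is represented by a junction that adopts $F$ with lag 0. This includes the output, so the junctions of the payoff tree are untouched. Every touched logic node is, or descends from, one of the at most $Q$ true testers. There are at most $QL^{O(1)}$ such nodes.

*Counting the remaining nodes.* The choice nodes, $g$, $z'$ and the interiors of their outgoing wires are not reachable from $f$, so they earn nothing. Any other touched node outside the logic is one of the following:

- a node on one of the at most $k$ seeded access paths;
- $z$, a switch, or a damaged tree junction;
- an interior node of a wire that contains a seed;
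- an interior node of a wire that leaves the circuit's output or a junction listed in the first two items.

There are $L^{O(1)}$ such junctions, each with at most $dL^{O(1)}$ outgoing wires of size $L^{O(1)}$. The total reward is thus at most $(d+Q)L^{O(1)}$. ∎

**Putting It Together.** There is a bound $\Lambda=(D+\log N)^{O(1)}$ such that the network has at most $N\Lambda$ nodes and edges in total, can be built in time $O(N\Lambda)$, and satisfies, for $|S|\le k$,

$$\mu(S)=\Omega(N/J)\ \text{ if $S$ is extendable},\qquad\mu(S)\le(d+Q)\Lambda\ \text{ otherwise}.\tag{3}$$

Extendability of a given set can be checked in time $JN'D^{O(1)}$.

## 5. Lower Bounds

Throughout, $p,q\in(0,1)$, $\tau\ge1$ and $k\ge1$ are arbitrary but fixed.

**Theorem 1.** *Let $0\le\gamma<\alpha\le1$, $\epsilon>0$ and $\xi=1+(k+1)\alpha-\gamma$. Suppose that an algorithm finds an $O(n^\gamma)$-approximation for $\mu$ in time $O(n^{\xi-\epsilon})$ on acyclic instances with $m\le n$, $INF_1\le n^\alpha$ and $OPT\ge n^\gamma$. Then the $(k+2)$-OV hypothesis is false. For $\alpha=1$, where $\xi=k+2-\gamma$, instances with one fake seed suffice.*

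*Proof.* We may assume $\epsilon<\min\{1,\xi-1\}$. Choose a constant integer $H\ge(4k+12)/\epsilon$, large enough that

$$\kappa=\lfloor\alpha H\rfloor-1\ge1\quad\text{and}\quad j=\kappa-2-\lceil\gamma H\rceil\ge0.$$

Given $k+2$ lists of $Z$ vectors, let $d=\lceil Z^{1/H}\rceil$. Repeat vectors until each list has length $n=d^H=O(Z)$. Set $N=d^\kappa$, $J=d^j$ and $Y=d^{H-\kappa-1}$.

For a small enough constant $\eta>0$ and large $d$, the condition $D\le d^\eta$ implies $\Lambda\le\sqrt d$. If $D>d^\eta$, exhaustive search takes time $D^{O(1)}$. So assume $\Lambda\le\sqrt d$.

Split list $k+1$ into groups of size $J$ and the other lists into groups of size $N$. Each choice of one group per list defines a list instance. A vector in one of the first $k+1$ lists becomes the set of its zero coordinates. A vector in the last list becomes a circuit consisting of a single test, the set of its one coordinates. A tuple is accepted exactly when a vector of the last group completes it to a zero product. Moreover, $Q=0$.

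Pack the resulting networks into disjoint unions of $Y$ networks each. Every component has size at most $Nd\le n^\alpha$, and every union has size at most $YNd=n$. Add isolated nodes to reach exactly $n$ nodes. Then $m\le n$ and $INF_1\le n^\alpha$. For $\alpha=1$ we have $Y=1$.

If some component has an accepted tuple, then (3) gives $OPT=\Omega(d^2n^\gamma)$. An $O(n^\gamma)$-approximation then has value $\Omega(d^2)$. Mitigation is additive over components, so a set that is extendable in no component has value at most $kd^{3/2}$. For large $d$, the approximation must therefore be extendable in some component.

Run the algorithm on every union, stopping it at its time bound, and accept if it returns an extendable set. This never accepts wrongly, and it accepts a positive instance with probability at least $2/3$.

Building a union takes time $O(n)$, and checking an answer takes time $JND^{O(1)}\le n^{\xi-1}D^{O(1)}$. So each union costs $n^{\xi-\epsilon}D^{O(1)}$. There are $n^{k+2}/(YN^{k+1}J)$ unions, and

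$$\log_d(YN^{k+1}J)=H+(k+1)\kappa-3-\lceil\gamma H\rceil\ge\xi H-2k-6\ge(\xi-\epsilon/2)H.$$

The total time is $Z^{k+2-\epsilon/2}D^{O(1)}$. ∎

The next bound does not depend on the status of OV.

**Theorem 2.** *Suppose that, for some $\epsilon>0$, an algorithm finds an $O(1)$-approximation for $\mu$ in time $O(n^{k+1-\epsilon})$ on acyclic instances with one fake seed, $m\le n$ and $OPT\ge n^{1-\epsilon}$. Then the Circuit-SAT hypothesis is false.*

*Proof.* We may assume $\epsilon<1$. Fix an integer $H\ge2(k+2)/\epsilon$ and put $\kappa=H-1$.

Given a circuit of size $s$, add $O(1)$ unused inputs so that the number $\nu$ of inputs is divisible by $(k+1)\kappa-1$. Then $2^\nu=N^kN'$ with $N=d^\kappa$ and $N'=d^{\kappa-1}$, where $d$ is a power of two. Divide the inputs into $k$ blocks of size $\log_2N$ and a last block of size $\log_2N'$.

The signals are the literals and one extra symbol $\bot$. For each assignment to block $i$, the list $A_i$ contains the set of literals that it makes true. Let $B=\{\emptyset\}$, so $J=1$.

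By De Morgan's laws, rewrite the circuit as a monotone circuit of size $O(s)$ on literals. For each assignment $t$ to the last block, let $C_t$ be a copy of it with the following tests as inputs. A literal $x$ of the first $k$ blocks becomes $\{x\}$. A literal of the last block becomes $\emptyset$ if $t$ makes it true, and $\{\bot\}$ otherwise. Adding unused signals, we can take $D=O(s+\nu)$. An accepted tuple exists exactly when the circuit is satisfiable.

As before, either exhaustive search takes time $s^{O(1)}$ or $D\Lambda\le\sqrt d$. In the second case, pad the network to $n=d^H$ nodes. Since $Q\le N'D$, sets that are not extendable have value at most $2N'\sqrt d=2N/\sqrt d$. Extendable sets have value $\Omega(N)$, which exceeds $n^{1-\epsilon}$ for large $d$.

We can therefore decide satisfiability by running the algorithm up to its time bound and checking its answer. This takes time $n^{k+1-\epsilon}s^{O(1)}$, whereas

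$$2^\nu=n^{k+1-(k+2)/H}\ge n^{k+1-\epsilon/2}.\qquad∎$$

**Consequences for NAMM.** Passing to the submodular lower bound does not avoid the cubic cost.

**Corollary 1.** *For every fixed budget, Theorems 1 and 2 hold for $\underline\mu$ with the exponents and hypotheses of the case $k=1$. In particular, under 3-OV, there is no $\epsilon>0$ for which an $O(1)$-approximation for $\underline\mu$ can be found in time $O(n^{3-\epsilon})$ on acyclic networks with $m\le n$.*

*Proof.* Use the networks built for one seed. By (1), the optimum of $\underline\mu$ is at least the best singleton value of $\mu$, and every feasible $S$ contains a node $u$ with $\mu(\{u\})\ge\underline\mu(S)/k$. On a positive instance, an approximate solution therefore contains an extendable singleton. Check each of its nodes. ∎

For $k=1$ we have $\mu=\underline\mu$, so the data-dependent factor in the sandwich guarantee of [1] equals 1. The cubic lower bound therefore applies to every algorithm that offers this guarantee, whether or not it uses reverse sampling.

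**Corollary 2.** *Suppose that, for some $\epsilon>0$, independent random RDR sets of acyclic networks with $m\le n$ can be generated in expected time $O(n^{2-\epsilon})$ each, after $O(n^{2-\epsilon})$ preprocessing. Then the Circuit-SAT hypothesis is false.*

*Proof.* Take $k=1$ and assume $\epsilon<1$. The expected weight of $u$ in a random RDR set is $\mu(\{u\})/n$, and weights lie in $[0,2]$. If $OPT\ge n^{1-\epsilon/3}$, then $O(n^{\epsilon/3}\log n)$ samples estimate every $\mu(\{u\})$ within $OPT/4$ with high probability, by Chernoff bounds. The node of largest total weight then has value at least $OPT/2$. By Markov's inequality, the running time is $O(n^{2-\epsilon/3})$ with probability $1-o(1)$. Apply Theorem 2. ∎

Since $INF_F$ and $INF_1$ are at most $n$, Hypothesis 2 rules out replacing $INF_1^2$ by $INF_1^{2-\epsilon}$ in the cost of generating such a set.

## 6. Matching Algorithms

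The upper bounds follow from standard Monte Carlo estimation [3]. We include the argument so that tightness does not depend on the analysis in [1].

**Theorem 3.** *Fix $p,q,\tau,k$, and let $0\le\gamma<1$ and $0<\epsilon<1$ be constants. With high probability, an $O(n^\gamma)$-approximation can be found in time $\tilde O(n^{k+1-\gamma}(n+m))$ for $\mu$, and in time $\tilde O(n^{2-\gamma}(n+m))$ for $\underline\mu$. If $\gamma=0$ or $OPT\ge n^\gamma$, the returned sets have value at least $(1-\epsilon)OPT$ and $(1-1/e-\epsilon)OPT$, respectively.*

*Proof.* If no edge leaves $S_F$, every set has value 0. Otherwise any out-neighbour $u_0\notin S_F$ of $S_F$ has singleton value at least $p$. So $OPT\ge p$.

Sample $\theta=O(\epsilon^{-2}n^{1-\gamma}\log n)$ worlds. The reward in a world lies in $[0,2n]$. By Chernoff and union bounds, with high probability every feasible set has empirical value within $(\epsilon/10)\max\{OPT,pn^\gamma\}$ of its true value.

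One cascade can be simulated with a priority queue in time $\tilde O(n+m)$. For $\mu$, simulate every feasible set in every world, and let $\hat S$ be the empirical maximizer. For $\underline\mu$, simulate every singleton in every world, and obtain $\hat S$ by the greedy algorithm in further time $O(\theta n^2)$. The empirical version of $\underline\mu$ is monotone and submodular, so greedy achieves a $1-1/e$ fraction of its maximum [16]. Return $\hat S$ if its empirical value is at least $pn^\gamma/2$, and return $\{u_0\}$ otherwise.

If $OPT\ge pn^\gamma$, then $\hat S$ passes this threshold and has the stated value. If $OPT<pn^\gamma$, either output has value at least $0.4p\ge0.4\,OPT/n^\gamma$. ∎

For $m\le n$ the exponents are $k+2-\gamma$ and $3-\gamma$. They match Theorem 1 and Corollary 1 at $\alpha=1$. Taking $\gamma=1-\epsilon$ shows that Theorem 2 is tight within a factor $\tilde O(n^{2\epsilon})$ on its class of instances.

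## 7. Related Work

**Influence Maximization.** Kempe et al. [3] introduced the discrete optimization problem and its greedy Monte Carlo algorithm. Borgs et al. [4] obtained nearly linear time for a fixed budget, and Seddighin [5] and Zhang [6] recently removed the dependence on the budget. Sadeh et al. [23] showed that estimating one node's influence by averaging simulations can require $\Omega(n)$ of them. Our selectors likewise exploit a rare event with a large payoff, but our bounds apply to algorithms that see the whole network. Peng [10] gave SETH-based lower bounds on the update time for fully dynamic influence maximization.

**Misinformation Mitigation.** Budak et al. [2] introduced the problem, and [7, 9] adapted reverse sampling to it. The linear lower bound of [7] is the closest earlier result to ours. Tong et al. [8] proved hardness of approximation with three cascades, node-specific priorities and an unbounded budget. Meeting events come from [18], and sandwiching from [17]. The diamond example that disproves submodularity in [1] already uses slow truth to form a conjunction. Our multiplexer also uses the activation window, which lets one successful test override many failed ones.

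**Reductions and Gadgets.** Dividing variables into blocks and listing their assignments is due to Williams [12]. Forcing one choice per block follows the dominating set reduction of Pătraşcu and Williams [13]. Attaching a large payoff to a logical condition appears in [3], and gate gadgets for non-submodular diffusion appear in [11]. Our wires and replicated junctions use the classical redundancy ideas of von Neumann [14] and of Moore and Shannon [15].

## 8. Conclusion and Future Work

For a fixed budget and uniform parameters with slower truth and positive windows, we determined the time exponent of approximate MM on sparse networks, assuming the OV hypotheses. Under the same assumption, the cubic worst-case bound of NAMM for $\underline\mu$ cannot be improved by a polynomial factor. The quadratic cost of an RDR set follows from the hardness of general Circuit-SAT alone.

These are worst-case results with large lower-order factors. They do not cover the weighted cascade probabilities or the random window lengths used in the experiments of [1], nor the upper bounding function $\overline\mu$. Our gates need both temporal effects, and it remains open whether either effect alone forces cubic time.
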